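# Tree embeddings after a light contraction, and incremental approximation with several parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that for every finite metric and every $0<\epsilon\le 1/2$ there is a set of edges, of total length at most $\epsilon$ times the weight of a minimum spanning tree, whose contraction leaves a metric that embeds into a random dominating tree with expected distortion $O(\log(1/\epsilon))$. The bound is independent of the number of points and is optimal up to a constant factor. The main step refines the theorem of Fakcharoenphol, Rao, and Talwar, so that a pair of points pays only for the extent to which the balls around it grow faster than linearly.

We apply this to incremental problems in the sense of Lin, Nagarajan, Rajaraman, and Williamson, with $d\ge2$ requirements that grow independently. For general covering problems, we show that the best competitive ratio, ignoring running time, lies between $\Omega(\sqrt d)$ and $O(\sqrt{d\log d})$. For the Steiner forest problem with $d$ known lists of demands, we give a randomized polynomial-time algorithm with expected ratio $O(\log d)$, and a matching lower bound.

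## 1 Introduction

**1.1 Incremental problems with several parameters.** A carrier is building a network for $d$ customers. Each customer has supplied a list of the pairs of sites that it will want connected, in the order in which it will want them. The carrier does not know how quickly each customer will move down its list, and it cannot take back a cable once it is laid. Can it plan its construction so that, however far each customer has advanced, the network is nearly as cheap as one designed for exactly those demands?

For one customer the answer is yes. Lin, Nagarajan, Rajaraman, and Williamson [16] show that any problem with a suitable augmentation property has a chain of solutions that is within a constant factor of optimal for every value of a single requirement. Applying their algorithm to each customer separately gives ratio $O(d)$. Alternatively, the carrier can ignore the lists and route every pair through a random tree [10]. This gives expected ratio $O(\log n)$ on $n$ sites. The first method fails to share cable between customers, and the second loses a logarithm even when there is only one. We show that the right answer is $\Theta(\log d)$.

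Up to a constant factor, the lists tell the carrier each customer's own cost. This determines the total cost up to a factor $O(d)$. So the carrier can afford to buy in advance a $1/\mathrm{poly}(d)$ fraction of everything that might be needed at the current level of cost. This leads to a question about metric spaces: how much simpler can a metric be made by such a purchase?

**1.2 Our contribution.** Our main result answers this question. An *edge* is any pair of points, and contracting it sets its length to zero.

> **Theorem 4.1 (restated).** For every finite metric $V$ and $0<\epsilon\le1/2$, one can contract edges of total length at most $\epsilon\cdot\mathsf{mst}(V)$ so that the resulting metric embeds into a random dominating tree with expected distortion $O(\log(1/\epsilon))$.

The contracted set is deterministic, and the guarantee holds for every pair of points. It therefore applies to solutions with any number of connected components, while the purchase is paid for only once.

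The contraction removes the places where a ball of radius $r$ holds much more than $r/\epsilon$ of the spanning tree. What remains can still have arbitrarily many distance scales, and the embedding of [10] pays for each of them, even on a path. Our second result removes this loss. Give the points arbitrary positive weights $\mu$, and let $\theta(x,r)=\mu(B(x,r))/r$. Theorem 3.1 constructs a random tree in which a pair $x,y$ at distance $\ell$ has expected stretch
$$O\Big(1+\log\max_{r\ge\ell}\frac{\theta(x,r)}{\theta(x,\ell)}\Big).$$
With unit weights this is always $O(\log n)$. It is $O(\log D)$ for connected unweighted graphs with at most $Dr$ vertices in every ball of radius $r\geq1$.

The idea is to let the tree follow nearly straight paths, which we call *rails*. Once a pair is close to a rail in the tree, it skips all the intervening scales. A minimax argument gives a random rail that passes close to part of every other rail. As a consequence, we can partition the metric while cutting only two kinds of pairs: those around which the density is changing, and those that the random rail has a constant chance of reaching.

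Table 1 lists the consequences for incremental problems.

| Problem with $d\ge2$ parameters | From [16] and [10] | This paper | Lower bound |
|---|---|---|---|
| $k$-MST, $k$-set cover, $k$-vertex cover | $O(d)$ | $O(\sqrt{d\log d})$ | $\sqrt d/2$ |
| Steiner forest | $O(\min\{d,\log n\})$ | $O(\log d)$ | $\Omega(\log d)$ |

Table 1: Competitive ratios. The upper bounds in the first row are deterministic existence results. The upper bounds in the second row are randomized and run in polynomial time. Both lower bounds apply to randomized algorithms with unlimited time.

**1.3 Related work.** Incremental approximation with one parameter was studied by Mettu and Plaxton [18] for the $k$-median problem, and in general in [16]. Lin et al. contrast it with the universal approximations of Jia et al. [14], in which every element may be present or absent. Our model contains the first as the case $d=1$ and the second as the case of $n$ lists of length one. Guarantees in terms of the number of terminal sets appear in the group spanners of Barman, Chawla, and Umboh [4] for unweighted graphs. Van Ee et al. [9] give constant ratios for a priori TSP with nested scenarios or a fixed number of scenarios.

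Bartal [5] gave the first polylogarithmic bounds for embedding into random trees. Fakcharoenphol, Rao, and Talwar [10] proved the optimal bound $O(\log n)$ using the partitions of Calinescu, Karloff, and Rabani [8]. We use the same partitions, with the standard weighted analysis, but in a modified metric. Embeddings with slack [1] also achieve distortion $O(\log(1/\epsilon))$. They do so by giving up on an $\epsilon$ fraction of the pairs, and these may be exactly the pairs that a cheap network uses. For graphs of bandwidth $b$, Borradaile et al. [7] obtain expected stretch $O(b^2)$ with spanning trees. Our trees need not be subgraphs, and give $O(\log b)$. Building a tree around preserved paths is familiar from the petal decompositions of Abraham and Neiman [2].

Our minimax argument answers a distribution with a sample from itself, as is done for stable lotteries by Jiang, Munagala, and Wang [15]. Their theorem on stable committees gives our general upper bound. The way we pay for contractions is in the spirit of the primal-dual Steiner forest algorithms [3, 11]. The application to Steiner forest uses the prize-collecting clustering of Bateni, Hajiaghayi, and Marx [6]. The logarithmic lower bounds adapt the diamond graph argument of Imase and Waxman [13].

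## 2 A general framework for several parameters

**2.1 Problem definitions.** A *covering problem with $d$ parameters* has a finite set of items with nonnegative costs, and $d$ nondecreasing integer-valued functions $\mathsf{ben}_1,\dots,\mathsf{ben}_d$ on sets of items. A solution is a set of items, and its cost is the sum of their costs. For a feasible vector $p$, let $\mathsf{opt}(p)$ be the least cost of a solution $S$ with $\mathsf{ben}_a(S)\ge p_a$ for all $a$.

**Definition 2.1.** A *plan* assigns to each feasible $p$ a solution $S(p)$ meeting $p$, so that $S(p)\subseteq S(p')$ whenever $p\le p'$ coordinatewise. A random plan is *$\alpha$-competitive* if $E[\mathsf{cost}(S(p))]\le\alpha\cdot\mathsf{opt}(p)$ for every fixed $p$.

In the $k$-set cover, $k$-vertex cover, and rooted $k$-MST problems, the objects to be covered come in $d$ colors, and $\mathsf{ben}_a$ counts the covered objects of color $a$. In the Steiner forest problem, the items are the edges of a graph and there are $d$ lists of vertex pairs. Here $\mathsf{ben}_a(S)$ is the length of the longest prefix of list $a$ whose pairs are connected by $S$.

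A metric $(V,c)$ *embeds with distortion $\alpha$* if there is a random edge-weighted tree $T$ containing $V$ such that, for all $x,y\in V$, we have $c_T(x,y)\ge c(x,y)$ always and $E[c_T(x,y)]\le\alpha c(x,y)$. By a theorem of Gupta [12], the vertices outside $V$ can be removed in polynomial time at the loss of a factor 8. We write $c_F$ for the shortest-path distance after contracting the edge set $F$, and identify points at distance zero.

**2.2 A generic plan.** We use the following result [15, Theorem 1]. Suppose that $d$ voters each have a complete, transitive, monotone preference over sets of items. Then for every $K>0$ there is a set of cost at most $K$ that is *stable*: any set of cost $z>0$ is strictly preferred to it by fewer than $32dz/K$ voters.

**Theorem 2.1.** *Every covering problem with $d\ge2$ parameters has a deterministic $O(\sqrt{d\log d})$-competitive plan. There are instances of $k$-set cover, $k$-vertex cover, and $k$-MST on which no random plan has ratio below $\sqrt d/2$.*

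*Proof.* Buy all items of cost zero at the start, and let $L=\sqrt{d\log_2 d}$. Voter $a$ ranks solutions by $\mathsf{ben}_a$. For each integer $i$, let $C_i$ be stable for the budget $2^iL$, and let $D_{a,i}$ maximize $\mathsf{ben}_a$ among solutions of cost at most $2^i$.

For a requirement $k$ of voter $a$ that is not met for free, take the least $i$ with $\mathsf{ben}_a(D_{a,i})\ge k$. Serve it by $C_i$ if $\mathsf{ben}_a(C_i)\ge k$, and by $D_{a,i}$ otherwise. Let $S(p)$ be the union of the solutions that serve the requirements $k\le p_a$, over all $a$.

Let $z=\mathsf{opt}(p)$. Every index used has $2^i<2z$, so the sets $C_i$ cost at most $4zL$ in total. The sets $D_{a,i}$ with $2^i\le z/d$ cost at most $2z$. If $D_{a,i}$ is used, then $a$ strictly prefers the optimal solution to $C_i$. Hence each of the remaining $O(\log d)$ indices contributes at most $32dz/L$. This proves the upper bound.

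For the lower bound, take one element of each color. Each singleton costs 1 and the whole set costs $\sqrt d$. If the request for some single element buys the whole set with probability at least $1/2$, the ratio is at least $\sqrt d/2$. Otherwise the request for all elements buys at least $d/2$ singletons in expectation, with the same conclusion. This is also a vertex cover instance on a star. For $k$-MST, give the root one neighbor of each color at distance 1. Give it also an uncolored neighbor at distance $\sqrt d$, joined at no cost to a further vertex of each color. □

## 3 A tree embedding that does not pay for linear growth

In this section $(X,c)$ is a metric on $n$ points with positive weights $\mu$. Balls are closed, and $\theta(x,r)=\mu(B(x,r))/r$. We define rails in Section 3.1, use them to construct partitions in Section 3.2, and prove the following theorem in Section 3.3.

**Theorem 3.1.** *For every $R>0$, one can sample in polynomial time a rooted tree $T$ containing $X$ with the following properties.*

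1. *Every point is at distance between $R$ and $O(R)$ from the root, and $c_T(x,y)\ge\min\{c(x,y),R\}$.*
2. *If $0<\ell=c(x,y)\le R$, then*
$$E[c_T(x,y)]=O(\ell)\cdot\Big(1+\log\max_{\ell\le r\le R}\frac{\theta(x,r)}{\theta(x,\ell)}\Big).$$

**3.1 Rails.** A *scale* is a number $2^i$ with $i\in\mathbb Z$. A ball $A$ is always specified together with its center and its radius $s(A)$.

**Definition 3.1.** A ball $B(y,s)$ is *dense at scale $t$* if $s\le t/4$ is a scale and $\theta(y,s)\ge\theta(y,8t)/2$. A *rail from $p$ at scale $t$* is a sequence of dense balls $B(y_i,s_i)\subseteq B(p,2t)$ with $s_i\ge t/(64n)$, with $\sum_i s_i\ge t/64$, and with
$$c(p,y_{i+1})-c(p,y_i)>s_i+s_{i+1}+c(y_i,y_{i+1})/132. \tag{3.1}$$
The rail *catches* a ball $B(x,s)$ if some $y_i$ is within $2s$ of $x$.

By (3.1), the intervals $[c(p,y_i)-s_i,\,c(p,y_i)+s_i]$ are disjoint. This gives the first two facts below. The third follows by summing (3.1).

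- **(R1)** The balls of a rail are disjoint.
- **(R2)** Its balls of radius at most $s$ that meet $B(x,s)$ have total radius at most $3s$. If there is such a ball, the rail catches $B(x,s)$.
- **(R3)** The path $y_i,y_{i+1},\dots,y_j$ has length at most $132\min\{c(y_i,y_j),2t\}$.

A rail is *near $v$* if it is a rail from some point of $B(v,2t)$.

**Lemma 3.1.** *Suppose there is a rail near $v$ at scale $t$. Then one can compute in polynomial time a distribution $\lambda_{v,t}$ on such rails with the following property. If $q_{v,t}(A)$ is the probability that a rail drawn from $\lambda_{v,t}$ catches $A$, then every rail $\Phi$ near $v$ satisfies*
$$\sum_{A\in\Phi}s(A)\,q_{v,t}(A)\ge2^{-19}t.$$

*Proof.* Let $m=\mu(B(v,4t))$. Every ball $A$ of a rail near $v$ lies in $B(v,4t)$. Since it is dense, $\mu(A)/s(A)\ge m/(16t)$.

For rails $\Gamma$ and $\Phi$, let $u(\Gamma,\Phi)$ be the sum of $s(A')$ over all intersecting pairs $A'\in\Gamma$, $A\in\Phi$ with $s(A')\le s(A)$. Put
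$$f_\Gamma=\sum_{A\in\Gamma}\frac{s(A)}{\mu(A)}\mathbf 1_A,\qquad\text{so that}\qquad\int f_\Gamma\,d\mu\ge t/64 .$$
An intersecting pair with $s(A')\le s(A)$ contributes at most $s(A')s(A)/\mu(A)$ to $\int f_\Gamma f_\Phi\,d\mu$. Therefore
$$\int f_\Gamma f_\Phi\,d\mu\le\frac{16t}{m}\big(u(\Gamma,\Phi)+u(\Phi,\Gamma)\big).$$
Draw $\Gamma$ and $\Phi$ independently from any one distribution on rails near $v$. By the Cauchy–Schwarz inequality,
$$\frac{(t/64)^2}{m}\le\int(Ef_\Gamma)^2d\mu\le\frac{32t}{m}\,E[u(\Gamma,\Phi)].$$
So every distribution of $\Phi$ has a response $\Gamma$ with expected payoff at least $2^{-17}t$. By the minimax theorem, one distribution of $\Gamma$ achieves this against every $\Phi$. By (R2), $u(\Gamma,\Phi)$ is at most three times the total radius of the balls of $\Phi$ that $\Gamma$ catches. This gives the inequality.

The rails are the source-sink paths of an acyclic graph whose nodes record $p$, the current ball, and the sum of the radii so far. This graph has polynomial size, since the radii are powers of two of size at least $t/(64n)$ and their sum is at most $2t$. The payoff is bilinear in the incidence vectors of the two paths. An optimal strategy is therefore found by a linear program over unit flows, followed by a path decomposition. □

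If there is no rail near $v$, we set $q_{v,t}=0$.

**Definition 3.2.** Let $s\le t/4$ be a scale. The ball $A=B(x,s)$ is *exposed at scale $t$* if
$$\sum_v\mu(v)\,q_{v,t}(A)\ge2^{-19}\,t\,\theta(x,s).$$
It is *protected* if it is dense and not exposed. A pair of points is protected if a protected ball centered at one of them contains the other.

Only points $v$ within $5t$ of $x$ contribute to this sum.

**Lemma 3.2.** *At every scale $t$:*

1. *Every rail contains an exposed ball.*
2. *If $s\le t/4$ is a scale and $B(x,s)$ is not protected, then $\theta(x,s)\le2^{22}\theta(x,8t)$.*

*Proof.* Let $\Phi$ be a rail from $p$. Sum Lemma 3.1 over $v\in B(p,2t)$ with weights $\mu(v)$, and use (R1):
$$\sum_{A\in\Phi}s(A)\sum_v\mu(v)q_{v,t}(A)\ge2^{-19}t\,\mu(B(p,2t))\ge2^{-19}t\sum_{A\in\Phi}\mu(A).$$
Some ball satisfies this inequality on its own, and that ball is exposed.

For part 2, either the ball is not dense and the bound is immediate, or it is exposed and $2^{-19}t\,\theta(x,s)\le\mu(B(x,8t))$. □

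**3.2 Partitions that do not cut protected pairs.** Let $\hat c_t$ be the distance obtained from $c$ by contracting all pairs that are protected at scale $t$. The next lemma says that this does not collapse the metric.

**Lemma 3.3.** *For all $x,y$, we have $c(x,y)\le21\,\hat c_t(x,y)+t$.*

*Proof.* Consider a walk from $p$ that stops on first reaching a point $p'$ with $c(p,p')\ge t$. We claim that its unprotected steps have total length more than $t/16$. Suppose not. We will construct a rail all of whose balls are protected, contradicting Lemma 3.2.

Give each step a ball containing both its ends. For a protected step, use its protected ball. For any other step, use a ball centered at one end whose radius is the length of the step. Add balls of radius zero at $p$ and $p'$. Now pass to a shortest subsequence, keeping the first and last balls, in which consecutive balls intersect. Call it $B(y_i,s_i)$, $1\le i\le m$.

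Nonconsecutive balls are disjoint, so each point lies in at most two of them. Each protected ball $A$ lies in $B(p,2t)$ and is dense, so $s(A)\le16t\,\mu(A)/\mu(B(p,2t))$. Thus $\sum_i s_i\le32t+t/16\le33t$.

Define
$$L_i=\sum_{k<i}(s_k+s_{k+1}),\qquad h_i=c(p,y_i)-L_i/132,\qquad I_i=[h_i-2s_i,\,h_i+2s_i].$$
Then $c(y_i,y_j)\le L_j-L_i$ for $i<j$, and $L_m\le66t$. Hence $h_1=0$, $h_m\ge t/2$, and consecutive intervals intersect.

Pass again to a shortest subsequence $J_1,\dots,J_k$, keeping the first and last intervals, in which consecutive intervals intersect. For each $a\le k-2$, the sets $J_1\cup\dots\cup J_a$ and $J_{a+2}\cup\dots\cup J_k$ are disjoint intervals containing $0$ and $h_m$ respectively. So the second lies to the right of the first.

The $J_a$ cover $[0,t/2]$, so their balls have total radius at least $t/8$. The protected balls among them account for at least $t/16$. Keep either the protected balls in odd positions or those in even positions, so that total radius at least $t/32$ remains. Any two remaining balls $i<j$ have $h_j-h_i>2(s_i+s_j)$, which implies (3.1). They are disjoint, so there are at most $n$ of them. Discarding those of radius less than $t/(64n)$ leaves a rail. This proves the claim.

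Finally, cut a $\hat c_t$-shortest walk from $x$ to $y$ greedily into walks of the above form, followed by a remainder whose ends are less than $t$ apart. A piece of $\hat c_t$-length $w>t/16$ has ends at distance at most $t+t/4+w\le21w$. Summing proves the lemma. □

We now apply the partition of [8] to $\hat c_t$. Order the points by independent exponential clocks with rates $\mu(v)$, and choose $\beta$ uniformly from $[9t,18t]$. Let $z_t(x)$ be the first point within $\hat c_t$-distance $\beta$ of $x$. Write $\rho_t=2^9t$. By Lemma 3.3, $c(x,z_t(x))\le\rho_t$.

**Lemma 3.4.** *If $c(x,y)\le t$, then*
$$\Pr[z_t(x)\ne z_t(y)]\le\frac{\hat c_t(x,y)}{9t}\,\ln\frac{\mu(B(x,\rho_t))}{\mu(B(x,8t))}.$$

*Proof.* Let $a(v)=\min\{\hat c_t(v,x),\hat c_t(v,y)\}$. If the centers differ, the first point $v$ with $a(v)\le\beta$ satisfies $\beta<a(v)+\hat c_t(x,y)$. For a fixed $v$, these conditions on $\beta$ have probability at most $\hat c_t(x,y)/(9t)$, and they force $8t<a(v)\le18t$.

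Independently, $v$ must come first among the points $w$ with $a(w)\le a(v)$. This has probability $\mu(v)/\mu\{a\le a(v)\}$. These probabilities sum to at most $\ln(\mu\{a\le18t\}/\mu\{a\le8t\})$. The set in the numerator lies in $B(x,\rho_t)$, and the set in the denominator contains $B(x,8t)$. □

**3.3 The embedding algorithm.** Let $t_{\max}$ be the largest scale with $2^{11}t_{\max}\le R$. Let $t_{\min}$ be the largest scale that exceeds neither $t_{\max}$ nor the least distance in $X$. The distance from a point to a path means the distance to its nearest vertex.

---

**Algorithm 1** RAILTREE$(X,\mu,R)$

1. **Sampling.** Independently for each scale $t\in[t_{\min},t_{\max}]$, draw $z_t$. For each center $z$, choose $t'\in\{t,2t\}$ uniformly, choose $v\in B(z,2\rho_t)$ with probability proportional to $\mu(v)$, and draw a rail from $\lambda_{v,t'}$. Let $\Gamma(z,t)$ be the path through its centers, or the single point $z$ if there is no rail near $v$.
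2. **Histories.** Each point $x$ scans the scales downward while holding a current path. It *switches* at $t$ if $t=t_{\max}$ or if $z_t(x)$ is more than $4\rho_t$ from its current path. In that case it appends $(t,z_t(x))$ to its history, and its current path becomes $\Gamma(z_t(x),t)$.
3. **Tree.** For each history that arises, ending in $(t,z)$, make a new copy of $\Gamma(z,t)$. If $t=t_{\max}$, join its first vertex to the root by an edge of length $R$. Otherwise join that vertex to the vertex nearest $z$ in the copy made for the preceding history. Attach each $x$ as a leaf to the nearest vertex of its last copy. Edges not at the root have their length in $c$.

---

*Proof of Theorem 3.1.* After scale $t$, each point is within $5\rho_t$ of its current path, whether or not it has switched. So a copy made at scale $t<t_{\max}$ is attached by an edge of length $O(t)$. By (R3), every copy made at scale $t$ has length $O(t)$. Leaf edges have length $O(t_{\min})$. This gives the bounds on the depth. The rest of part 1 follows from the triangle inequality.

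For part 2, let $\tau$ be the largest scale at which the histories of $x$ and $y$ differ, or $t_{\min}$ if they never do. Then
$$c_T(x,y)=O(\tau+\ell). \tag{3.2}$$
This is clear if $\tau=t_{\max}$. Otherwise $x$ and $y$ are within tree distance $O(\tau)$ of two vertices of their last common copy. Those vertices are at distance at most $\ell+O(\tau)$ in $c$, and (R3) applies. It remains to bound $E[\tau]$.

Say that $x$ is *ready* at $t$ if $t=t_{\max}$ or if, on reaching scale $t$, it is more than $5\rho_t/2$ from its current path. This event depends only on larger scales. For $t\ge8\ell$ we have two facts.

- If $\tau=t$, then $z_t(x)\ne z_t(y)$ and $x$ is ready at $t$. Indeed, one of the two points switches, so $x$ is more than $3\rho_t-\ell$ from their common path.
- If $x$ is ready at $t$, then it switches at $t$ or at $t/2$. This is because $5\rho_t/2-\rho_{t/2}=4\rho_{t/2}$.

Let $\Theta$ be the maximum in the statement of the theorem. Let $\kappa(r)$ be the largest value of $\theta(x,s)$ over scales $s\in[\ell,r]$. On $[2\ell,R]$, the function $\kappa$ is nondecreasing and lies between $\theta(x,\ell)/2$ and $\Theta\,\theta(x,\ell)$.

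Call a scale $t\in[8\ell,t_{\max}]$ *active* if the pair $x,y$ is not protected at $t$. At the other scales in this range, the pair is never separated. At an active scale, Lemma 3.2 gives $\kappa(t/4)\le2^{22}\theta(x,8t)$. Lemma 3.4 and independence between scales now give
$$E[\tau]\le8\ell+\ell\sum_{t\text{ active}}\Pr[x\text{ is ready at }t]\Big(28+\log_2\frac{\kappa(2^{11}t)}{\kappa(t/4)}\Big). \tag{3.3}$$
The logarithms telescope to at most $13\log_2(2\Theta)$. So it suffices to show that $x$ is ready at $O(1+\log\Theta)$ active scales in expectation.

An active scale has *class $j$* if $2^j\le\kappa(t/4)\le\kappa(2^{11}t)<2^{j+1}$. There are $O(1+\log\Theta)$ classes. There are also only $O(1+\log\Theta)$ active scales without a class, since each power of two crossed by $\kappa$ accounts for at most 13 of them.

Fix a class $j$. Let $s$ be the least scale with $s\ge\ell$ and $\theta(x,s)\ge2^j$, and let $A=B(x,s)$. At every scale $t$ of class $j$, the ball $A$ is dense and contains $y$. Since $t$ is active, $A$ is exposed at $t$.

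Condition on all scales above $t$, and suppose that $x$ is ready at $t$. At its next switch, which is at $t$ or $t/2$, Step 1 chooses $t'=t$ with probability $1/2$. The ball from which $v$ is drawn contains $B(x,5t)$ and lies in $B(x,2^{11}t)$. Hence the new rail catches $A$ with probability at least
$$\frac12\cdot\frac{2^{-19}\,t\,2^j}{2^{11}t\cdot2^{j+1}}=2^{-32}.$$
If it does, then $x$ is within $2s$ of its path. It then neither switches nor is ready at any later scale that is at least $s$, and every scale of class $j$ is at least $s$.

Considering even and odd exponents separately, we conclude that $x$ is ready at no more than $2^{33}$ scales of class $j$ in expectation. Together with (3.2) and (3.3), this proves the theorem. □

**Corollary 3.1.** *Let $D\ge2$. A connected unweighted graph with at most $Dr$ vertices in every ball of radius $r\ge1$ embeds with distortion $O(\log D)$. In particular, a connected unweighted graph of bandwidth $b\geq2$ embeds with distortion $O(\log b)$.*

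*Proof.* Use unit weights and let $R$ be the diameter. A shortest path from $x$ to $y$ shows that $\theta(x,\ell)\ge1$. For bandwidth $b$, we may take $D=3b$. □

## 4 Embedding after a light contraction

**Theorem 4.1.** *Let $(V,c)$ be a finite metric and let $0<\epsilon\le1/2$. There is a set $F$ of edges between points of $V$, of total length at most $\epsilon\cdot\mathsf{mst}(V)$, such that $(V,c_F)$ embeds with distortion $O(\log(1/\epsilon))$. The set $F$ can be found deterministically, and the tree can be sampled, in time polynomial in the input size and $1/\epsilon$.*

We choose $F$ in Section 4.1. In Section 4.2 we split the contracted metric into nested pieces. In Section 4.3 we apply Theorem 3.1 to each piece.

**4.1 Buying the edges.** Let $W=\mathsf{mst}(V)$, and scale distances so that $\epsilon W=2|V|$. First contract all edges of length at most 1 in a minimum spanning tree. This costs at most $\epsilon W/2$, and lets us assume that distinct points of $V$ are more than 1 apart.

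Next subdivide the edges of a minimum spanning tree into steps of length at most 1. Let $X\supseteq V$ be the resulting set of points, with the shortest-path metric of the complete graph on $V$ in which these edges have been subdivided. Then $N=|X|\le2W$. Put $M=2^{18}/\epsilon$.

The algorithm maintains disjoint subsets of $V$ called *hubs*. Each hub $h$ is connected by bought edges and has a *radius* $r(h)\ge1$, which is a scale. Every bought edge lies within a hub. All distances are measured with the bought edges contracted.

The *gap* between two hubs $h,g$ is their distance minus $12r(h)+12r(g)$, or zero if this is negative. A *chain* is a sequence of distinct hubs, and its gap is the sum of the consecutive gaps. A shortest path between hubs can be taken to consist of edges between hubs. Buying it merges all the hubs on it.

---

**Algorithm 2** BUYHUBS$(M)$

Initially there are no hubs and all points of $X$ are alive. In round $t=1,2,4,\dots$, apply the following rules until none applies.

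1. **Seed.** If at least $Mt$ live points lie within distance $t$ of some $x\in V$, kill them. Make $\{x\}$ a hub if $x$ is not in one, and set the radius of its hub to $t$.
2. **Pair.** If two hubs $h,g$ are within distance $2^{16}\min\{r(h),r(g)\}$, buy a shortest path between them. The new hub takes the largest radius among the hubs merged.
3. **Chain.** Compute one chain of minimum gap between every two hubs. If one of these has gap at most $t$ and total radius at least $2t$, buy shortest paths between its consecutive hubs. The new hub has radius $t$.

---

**Lemma 4.1.** *Algorithm 2 runs in polynomial time and buys length at most $\epsilon W/2$.*

*Proof.* Consider the sum of the radii. A seed step raises it by at most $t$ and kills at least $Mt$ points, so the total increase is at most $N/M$. A pair step lowers it by at least $2^{-16}$ times the length bought. A chain of total radius $\sigma\ge2t$ costs at most $t+24\sigma\le25\sigma$, and merging it lowers the sum by at least $\sigma/2$. The total cost is thus at most $2^{16}N/M\le\epsilon W/2$.

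Every step kills points or merges hubs, and nothing happens in rounds $t>N$. □

From now on, hubs and radii are the final ones. Write $c'$ for the final distance and $B'$ for its balls. If $v$ was killed by a seed step at $x$, let $h(v)$ be the hub containing $x$. The *core* of a hub $h$ is $B'(h,10r(h))$, and its *zone* is $B'(h,12r(h))$. A step between two points is *$t$-covered* if both lie in the zone of one hub of radius at most $t$.

**Lemma 4.2.** *The following hold.*

1. *Distinct hubs satisfy $c'(h,g)>2^{16}\min\{r(h),r(g)\}$.*
2. *If $v$ is killed in round $t$, then $c'(v,h(v))\le t\le r(h(v))$.*
3. *Let $t\ge1$ be a scale. If no hub of radius more than $t$ is within $t$ of $x\in V$, then fewer than $Mt$ points of $B'(x,t)$ survive round $t$.*
4. *Let $t$ be a scale, and suppose that no hub of radius more than $t$ is within $200t$ of $v_0$. In any walk from $v_0$ that leaves $B'(v_0,75t)$, the steps that are not $t$-covered have total $c'$-length more than $t$.*

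*Proof.* Parts 1 and 2 follow directly from the rules.

Every step after round $t$ produces a hub of radius more than $t$. Indeed, the first exception would be a pair step whose path meets only hubs that are unchanged since round $t$, and that step would already have been available in round $t$. Consequently, the hubs of radius at most $t$ already existed at the end of round $t$. So did every path that avoids the hubs of larger radius, with the same length. Part 3 follows, since no seed step applied at that time.

Part 4 is trivial for $t<1$, so let $t\ge1$. Suppose that it fails, and stop the walk when it first leaves the ball. Some step is covered. Let $h_1,\dots,h_k$ be the hubs for the covered steps, in order.

These hubs are within $87t$ of $v_0$, and consecutive ones are within $25t$ of each other. So the shortest paths between them avoid hubs of radius more than $t$. After removing repetitions, they formed a chain of gap at most $t$ at the end of round $t$. The chain rule did not apply, so either $h_1=h_k$, or the chain computed between them had gap at most $t$ and total radius less than $2t$. Hence $c'(h_1,h_k)\le49t$. The ends of the walk are then within $49t+24t+t<75t$ of each other, a contradiction. □

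**4.2 Territories.** For each hub $h$, let $t_h=2^{-8}r(h)$ and choose $\beta_h$ uniformly from $[0,t_h]$. The *territory* of $h$ is the set of points within distance $\beta_h$ of its core, in the metric obtained from $c'$ by contracting all $t_h$-covered steps.

**Lemma 4.3.** *The following hold.*

1. *The territory of $h$ contains its core and lies in $B'(h,11r(h))$.*
2. *If $g\ne h$ and $r(g)\le r(h)$, then the territory of $h$ contains all or none of the zone of $g$.*
3. *For points $x,y$, let $\sigma$ be the largest radius of a hub whose territory contains exactly one of them, or zero if there is no such hub. Then $E[\sigma]\le257\,c'(x,y)$.*

*Proof.* Take a point of the territory outside the core, and a walk to it from the core whose uncovered length is at most $t_h$. Let $v_0$ be the last point of this walk in the core. Steps have length at most $24t_h$, so $c'(v_0,h)>200t_h$. Every other hub of radius more than $t_h$ is more than $256r(h)$ from $h$. By Lemma 4.2(4), the walk stays within $75t_h<r(h)$ of $v_0$. This proves part 1.

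Part 2 holds by construction if $r(g)\le t_h$. Otherwise the two zones are disjoint, by Lemma 4.2(1).

For part 3, let $\ell=c'(x,y)$. Hubs of radius at most $\ell$ contribute at most $\ell$. If the territory of a hub of radius more than $\ell$ can contain $x$ or $y$, then its zone contains both. By part 2, only the smallest such hub $h$ can separate them. It does so with probability at most $\ell/t_h$, and so contributes at most $256\ell$. □

Add a formal hub $\top$ of infinite radius whose territory is everything, and put $c'(x,\top)=\infty$. Regard each hub as a single point of $V$. The *parent* of a point $x\in V$ is the hub of smallest radius, other than $x$, whose territory contains $x$. By Lemmas 4.2(1) and 4.3, this defines a tree in which radii at least double from a hub to its parent. Moreover, the hubs other than $x$ whose territories contain $x$ are exactly its ancestors.

For a hub $h$, call $v\in X$ *counted* unless it was killed and $r(h(v))<r(h)$. Let $\mu_h$ give weight 1 to the counted points and weight $1/N$ to the others.

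**Lemma 4.4.** *Let $x,y$ be distinct children of $h$, and suppose that $\ell=c'(x,y)\le\rho\le c'(x,h)/4$. Then*
$$\mu_h(B'(x,\rho))\le3M\rho\qquad\text{and}\qquad\mu_h(B'(x,\ell))\ge2^{-14}\ell.$$

*Proof.* By Lemmas 4.2(1) and 4.3(1), every hub closer to $x$ than $h$ has radius less than $r(h)$. Furthermore,
$$r(g)<r(h)\quad\text{implies}\quad10r(g)<\max\{\ell,c'(x,g)\}. \tag{4.1}$$
Indeed, $x$ lies outside the core of $g$ if $g\ne x$, and $y$ lies outside it if $g=x$.

*Upper bound.* Take the scale $t\in[\rho,2\rho)$. Every hub within $2t$ of $x$ has radius less than $r(h)$, and by (4.1) its radius is at most $t$. By Lemma 4.2(2), a point of $B'(x,t)$ killed in or before round $t$ is therefore not counted. By Lemma 4.2(3), fewer than $Mt$ other points lie in this ball. Its weight is at most $Mt+1\le3M\rho$.

*Lower bound.* If $\ell<2^{14}$, then $x$ and $y$ are not both hubs. One that is not a hub lies outside the core of every hub of radius less than $r(h)$. So it is counted, which suffices.

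Otherwise, take the scale $t\in(2^{-12}\ell,2^{-11}\ell]$. By (4.1), the hubs within $2\ell$ of $x$ have radius less than $\ell/5$. By Lemma 4.2(1), at most one of them has radius more than $t$. Call it $H$ if it exists.

Follow the subdivided spanning tree from a point of $x$ to a point of $y$. If $H$ exists and $c'(x,H)<\ell/3$, let $v_0$ be the first point of this path at distance at least $2\ell/3$ from $x$. Otherwise let $v_0$ be the start of the path. In either case $H$, if it exists, is at least $\ell/3$ from $v_0$. So Lemma 4.2(4) applies to the part of the path from $v_0$ until it first leaves $B'(v_0,75t)$.

Each step of this part starts at a point $v$ that lies in $B'(x,\ell)$ and is more than $\ell/5$ from $H$. Suppose that $v$ is not counted. By Lemma 4.2(2) and (4.1), the hub $h(v)$ is within $2\ell$ of $x$ and is not $H$. Its radius is then at most $t$, and the step from $v$ is $t$-covered. So all uncovered steps start at counted points. They have length at most 1 each and more than $t$ in total. Hence $B'(x,\ell)$ contains more than $t$ counted points. □

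**4.3 Putting it all together.**

*Proof of Theorem 4.1.* The bound on the length of $F$ follows from Lemma 4.1 and the initial contraction. Fix the territories. For each hub we build a tree on its children.

For $\top$, apply Theorem 3.1 to $(X,c',\mu_\top)$ with $R$ equal to the diameter, and keep the children of $\top$ as the only marked leaves. By Lemma 4.4, the distortion on them is $O(\log M)$.

For any other hub $h$, choose $U$ uniformly from $[0,1)$. Divide the children into the annuli $s\le c'(x,h)<2s$, where $s=2^{i+U}$ and $i\in\mathbb Z$. For each nonempty annulus, apply Theorem 3.1 to $(X,c',\mu_h)$ with $R=s/4$. Keep the leaves that are children in this annulus, multiply all lengths by 16, and identify the root with $h$.

The resulting tree dominates $c'$ on $h$ and its children. Each child $x$ is at tree distance $O(c'(x,h))=O(r(h))$ from $h$. To bound the stretch, let $x,y$ be children at distance $\ell$, with $a=c'(x,h)\ge c'(y,h)$.

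- If $\ell\ge a/8$, their tree distance is $O(a)=O(\ell)$.
- Otherwise they fall in different annuli with probability $O(\ell/a)$, and then their tree distance is $O(a)$.
- If $\ell<a/8$ and they fall in the same annulus, then $\ell\le s/4$. Theorem 3.1 and Lemma 4.4 give expected tree distance $O(\ell\log M)$.

Glue all these trees together at the hubs to obtain $T$. By the triangle inequality, $T$ dominates $c'$.

Now let $x\ne y$ be any points of $V$, and let $h$ be their lowest common ancestor. Let $x'$ be the child of $h$ on the way to $x$, or $h$ itself if $x=h$. Define $y'$ similarly. If $x'\ne x$, then $x'$ is a hub whose territory contains $x$ but not $y$. With $\sigma$ as in Lemma 4.3, summing geometrically increasing radii gives $c_T(x,x')=O(\sigma)$, and likewise $c_T(y,y')=O(\sigma)$. In particular, $c'(x',y')\le c'(x,y)+O(\sigma)$.

Given the territories, the expected value of $c_T(x,y)$ is thus $O(\log M)\cdot(c'(x,y)+\sigma)$. Lemma 4.3(3) completes the proof. □

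## 5 Application to the incremental Steiner forest problem

**5.1 The upper bound.** The demands need not lie on one cheap tree, so we first divide them into groups. We use prize-collecting clustering [6], in the form given in [17].

**Lemma 5.1 ([6, 17]).** *Given a graph with nonnegative edge costs and vertex potentials $\phi$, one can find in polynomial time a subgraph $Z$ of cost at most $2\sum_v\phi(v)$ with the following property. For every subgraph $H$ there is a vertex set $Q$ with $\sum_{v\in Q}\phi(v)\le\mathsf{cost}(H)$, such that any two vertices outside $Q$ that are connected by $H$ are also connected by $Z$.*

**Theorem 5.1.** *The Steiner forest problem with $d\ge2$ lists has an $O(\log d)$-competitive random plan that can be sampled in polynomial time.*

*Proof.* Contract all edges of cost zero. Run a 2-approximation algorithm [3, 11] on every prefix of every list. The *level* of the $k$th pair in a list is the largest cost obtained on its first $k'\le k$ pairs. *Window $j$* consists of the pairs whose levels lie in $(d^j,d^{j+1}]$. Taking one of the computed forests from each list, we obtain a forest $K$ of cost at most $d^{j+2}$ that connects all pairs in window $j$.

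Contract each component of $K$, give it a potential equal to its cost, and apply Lemma 5.1. Group the pairs of the window according to the components of $K\cup Z$. In the shortest-path metric, the minimum spanning trees on the terminals of these groups have total weight at most $6d^{j+2}$.

If $H$ connects some set of pairs in the window, then the groups can serve their shares of that set separately, at total cost at most $2\,\mathsf{cost}(H)$. To see this, serve the pairs whose components of $K$ lie in $Q$ by those components. Each component of $H$ serves remaining pairs from only one group.

Apply Theorem 4.1 to the terminals of each group with $\epsilon=1/d^2$, and remove the extra tree vertices [12]. When a pair is requested, buy the set $F$ of its group. Also buy a $c_F$-shortest path for each edge on the pair's tree path. These purchases depend only on the pair, so they define a plan.

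The requested pairs of a group can be connected by a forest on its terminals whose cost is at most twice their optimum. Their tree paths lie in the union of the tree paths of the edges of this forest. Thus, with $z=\mathsf{opt}(p)$, the expected cost of window $j$ is at most
$$6d^j+O(\log d)\cdot\min\{z,d^{j+2}\}.$$
A window containing a requested pair has $d^j<2z$. The highest three such windows cost $O(z\log d)$, and the bounds for the others form a geometric series with sum $O(z\log d)$. □

**5.2 The lower bounds.**

**Theorem 5.2.** *There are Steiner forest instances with $d$ lists on which every random plan has ratio $\Omega(\log d)$. For every $0<\epsilon\le1/2$ there is a metric $V$ that requires distortion $\Omega(\log(1/\epsilon))$ after any contraction of total length at most $\epsilon\cdot\mathsf{mst}(V)$.*

*Proof.* Let $G_0$ be an edge of length 1, one of whose ends is the root. Obtain $G_i$ by replacing each edge of $G_{i-1}$ with two parallel *sides*, each consisting of two edges of half the length. The graph $G_L$ has at most $4^L$ vertices and total length $2^L$. Give each vertex its own list, consisting of the pair that it forms with the root.

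Let $\pi_0=G_0$, and obtain $\pi_i$ by choosing a random side for every edge of $\pi_{i-1}$. Let $S_i$ be the plan's solution in $G_L$ for the vertices of $\pi_i$. Then $S_i\subseteq S_L$, and the optimum for $\pi_L$ is 1.

Fix $1\le i<L$. Each of the $2^{i-1}$ new vertices of $\pi_i$ has degree two in $G_i$. To connect it to the root, $S_i$ must cross a side of one of these two edges, at cost at least $2^{-i}$. With probability $1/2$, the path $\pi_{i+1}$ takes the other side. Different new vertices are incident with different edges of $\pi_i$, and all the abandoned sides are edge-disjoint. Therefore $E[\mathsf{cost}(S_L)]\ge(L-1)/4$. Taking $L=\lfloor\log_4d\rfloor$ proves the first claim.

For the second, take $L=\lfloor\log_2(1/\epsilon)\rfloor$, so that the contracted edges cost at most 1. If the contracted metric has distortion $\alpha$, routing as in Theorem 5.1 gives a plan whose expected cost on $\pi_L$ is at most $1+8\alpha$. Hence $1+8\alpha\ge(L-1)/4$. □

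## 6 Concluding Remarks

We have made no attempt to reduce the constants, which are large. The trees of Theorem 4.1 need not be subgraphs of an underlying graph, and they are built for one value of $\epsilon$ at a time. We do not know whether either restriction can be removed without increasing the distortion.

For general covering problems, a factor of $\sqrt{\log d}$ separates our bounds, and our upper bound does not come with a polynomial-time algorithm. It would also be interesting to determine the best deterministic ratio for Steiner forest with $d$ lists, and the best ratio for the incremental facility location problem of [16] when $d$ classes of clients grow independently.
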